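# A Sharp Sample–Communication Threshold for Sparse Personalized Federated Learning in a Gaussian Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse personalized federated learning aims to save both samples and bits. We determine how these two savings trade off in linear regression with standard Gaussian design and fixed noise level $\sigma>0$. The $N$ clients have unit-norm models in $\mathbb R^d$ that share a random support of size $s$, with nonzero entries of equal magnitude and arbitrary signs. For $s,N\to\infty$ and a total upload of $B$ bits with $s\log^3 d\le B\le d^{1-\Omega(1)}$, the number of samples needed per client is asymptotically

$$
2s\cdot\min\left\{\frac{\log(d/s)}{\log(1+\sigma^{-2})},\ (1+\sigma^2)\Big(\sqrt{\log(dN'/B)}-\sqrt{\log N'}\Big)^2\right\},\qquad N'=\min(N,B).
$$

At any fixed factor above this value, every client can achieve vanishing error, by exhaustive search on its own data or by one round of voting. At any fixed factor below it, no client asymptotically beats the zero estimate, even with unlimited rounds, computation and downlink. The main contribution is this converse, which has the exact constant at every polynomial sparsity level.

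## 1 Introduction

Federated learning (FL) lets clients with small datasets learn from one another through a server [2]. The clients usually need different models, and their uplinks are slow. Liu et al. [1] address both difficulties with FedMac, in which each client fits a sparse model that is rewarded for its correlation with a sparse global model. For a linear model whose nonzero weights have nearly equal magnitudes, they argue that a good global model lowers the number of samples a client needs. Sparsity is meant to lower the traffic at the same time.

These two savings pull against each other. The sample bound takes a good global model as given, but that model has to be built from uploads. A client that needs help does not know which few coordinates are worth uploading. One may hope that feedback resolves this, with a rough global model improving the local fits and the local fits improving the global model. We therefore ask how many samples each client needs under the best possible protocol with $N$ clients and $B$ uploaded bits.

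### 1.1 Main Contributions

We answer this question for linear regression with standard Gaussian design and fixed noise level $\sigma>0$. The client models have a common, uniformly random support of size $s$, and entries $\pm1/\sqrt s$ on it with arbitrary signs. Let $s,N\to\infty$ and $s\log^3d\le B\le d^{1-\Omega(1)}$. With $N'=\min(N,B)$, put

$$
m_{\rm loc}=\frac{2s\log(d/s)}{\log(1+\sigma^{-2})},\qquad
m_{\rm fed}=2(1+\sigma^2)s\Big(\sqrt{\log\tfrac{dN'}{B}}-\sqrt{\log N'}\Big)^2. \tag{1}
$$

We prove that the optimal error of each client falls from $1-o(1)$ to $o(1)$ at $m^\star=\min(m_{\rm loc},m_{\rm fed})$ samples. The first term is attained without communication, and the second by a known kind of voting scheme. Thus, in this model, repeated feedback from a global model cannot lower the threshold.

The formula also shows when both savings are available. If $s$ is a power of $d$, there are at least $s$ clients and the noise is large enough, then $s\log^3d$ bits in total reduce the sample size by a constant factor. In the other direction, for each $b<1$ and all small enough $\sigma$, a budget of $d^b$ bits gives no first-order saving with any number of clients.

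The converse rests on a new argument. We hide the support in one half of the coordinates and measure what the protocol can learn about one more coordinate in the other half. This loses no power of $s$, and it accounts for the interference from the undiscovered part of the model.

### 1.2 Organization and Main Notations

Section 2 discusses earlier work, and Section 3 explains the threshold informally. Section 4 gives the model and the algorithm. Section 5 states the results, and Section 6 concludes. The proofs are in the appendix. Logarithms are natural.

| Definition | Notation |
|---|---|
| Dimension, sparsity, samples per client | $d,\ s,\ m$ |
| Number of clients, total uploaded bits | $N,\ B$ |
| Common support | $S$ |
| Model and data of client $i$ | $\theta_i,\ Z_i=(y_i,X_i)$ |
| Column $j$ of $X_i$ | $x_{ij}$, or $x_j$ for a single client |
| Transcript | $\Pi$ |
| Logarithm of the dimension | $\ell=\log d$ |
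| Squared Hellinger distance | $\mathsf h^2(p,q)=\sum(\sqrt p-\sqrt q)^2$ |

## 2 Background and Related Work

### 2.1 Sparse Regression at One Client

The value $m_{\rm loc}$ is known from sparse superposition codes [3] and from information-theoretic work on support recovery [4]. Reeves, Xu and Zadik [5] proved an all-or-nothing transition at this value for binary signals with sparsity below $\sqrt d$ and sufficiently high signal-to-noise ratio. Our Lemma 1 is a conditional second moment bound in the style of [5, 6]. Our local estimator is a threshold decoder in the style of [4].

### 2.2 Algorithms with Low Communication

Barik and Honorio [7] study one-shot federated support recovery. Amiraz, Krauthgamer and Nadler [8] show that thresholding and voting recover sparse normal means with sublinear communication, and that more machines can mean fewer bits. They leave open whether their tradeoff is optimal. Fonseca and Nadler [9] develop voting for regression through the debiased lasso. Algorithm 1 below is the scheme of [8] applied to marginal correlations, and we claim no novelty for it. We settle the regression counterpart of their optimality question in the model of Section 4.

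### 2.3 Communication Lower Bounds

Lower bounds for sparse estimation under information constraints appear in [10, 11, 13, 14]. The closest is that of Braverman et al. [13], which combines the direct-sum method of [12] with a distributed data processing inequality and allows full interaction. That inequality requires bounded likelihood ratios, which suits weak signals. Garg et al. [15] extend it to the detection of planted structures. At the threshold (1), the likelihood ratio of a single coordinate is a power of $d$, and these results do not determine the constant. We use a Hellinger inequality from [13], which goes back to Jayram [16], and the Hellinger process of a likelihood ratio martingale [17].

## 3 Towards the Best Use of a Bit Budget

This section is motivation only. A client can compute the scores $\langle x_j,y\rangle/\|y\|$. They are standard normal off the support. On the support their mean is about $\pm\mu$, where $\mu^2=m/((1+\sigma^2)s)$.

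If $N'$ clients share the budget, each can report about $B/N'$ indices. This corresponds to the score threshold $\sqrt{2\log(dN'/B)}$. The largest of the $N'$ scores of a true coordinate is about $\mu+\sqrt{2\log N'}$. Equating the two gives $m_{\rm fed}$.

The factor $1+\sigma^2$ appears because the unknown part of the model acts as noise. Once most of the support is known, the factor drops to $\sigma^2$. A sharp converse must show that no protocol gets that far, and the two usual routes do not show this.

- A direct-sum argument reveals the other coordinates. This removes their interference and gives at best the factor $\sigma^2$.
- A comparison with pure noise fails for large $s$. If the signs are known and $s\ge\sqrt d$, one client can detect the signal by summing its scores.

We instead compare a support $R$ of size $s-1$ with $R\cup\{j\}$, and stop the protocol as soon as it has learned much about $R$. Until then, no client can predict its residual better than it can from $y$ alone. The extra coordinate therefore faces the full interference and leaves almost no trace. Finally, an entropy inequality shows that a transcript which is insensitive to single coordinates almost never triggers the stop.

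## 4 Model and Algorithm

### 4.1 Problem Formulation

**Assumption 1 (Data).** The set $S$ is uniform among the $s$-subsets of $[d]$. For an arbitrary fixed array of signs $\omega_{ij}\in\{\pm1\}$, client $i$ has the model $\theta_{ij}=\omega_{ij}\mathbf 1\{j\in S\}/\sqrt s$. It observes $X_i\in\mathbb R^{m\times d}$ and
$$y_i=X_i\theta_i+\sigma\xi_i.$$
All entries of all $X_i$ and $\xi_i$ are independent standard normal variables, independent of $S$.

A *$B$-bit protocol* is a binary tree of depth at most $B$. Each internal node names a client, who sends one bit computed from its own data. The leaf reached is the transcript $\Pi$. The tree may depend on random coins that are independent of $S$ and the data. Everyone sees the transcript, so the downlink is free.

Client $i$ outputs $\hat\theta_i(Z_i,\Pi)$ and has risk $\mathbb E\|\hat\theta_i-\theta_i\|^2$. The zero estimate has risk $1$.

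**Assumption 2 (Scaling).** The noise level $\sigma>0$ is fixed and $d,s,N\to\infty$. For constants $\kappa,b\in[0,1)$, $\nu\in[0,b]$ and $r>0$,
$$s=d^{\kappa+o(1)},\quad B=d^{b+o(1)},\quad N'=d^{\nu+o(1)},\quad m=(2r+o(1))(1+\sigma^2)s\ell .$$

In these units, the two values in (1) are
$$r_{\rm loc}=\frac{1-\kappa}{(1+\sigma^2)\log(1+\sigma^{-2})},\qquad r_{\rm fed}=\big(\sqrt{1-b+\nu}-\sqrt\nu\big)^2 .$$

### 4.2 Algorithm

**Algorithm 1: Voting followed by local fitting.** The parameters $\rho,N_1,K$ are chosen in Appendix B.

1. Each client $i\le N_1$ uploads the indices $j$ with $|\langle x_{ij},y_i\rangle|>\sqrt{2\rho\ell}\,\|y_i\|$. Uploading ends if $B$ bits have been used.
2. The server broadcasts the set $\hat S$ of indices that received at least $K$ votes.
3. Every client fits least squares on $\hat S$ with its own data and projects the result onto the unit ball.

## 5 Theoretical Analysis

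### 5.1 Lower Bound

Throughout this subsection, Assumptions 1 and 2 hold and $r<r_{\rm loc}$. All bounds are for large $d$, uniformly over protocols and clients.

We give the signs and the coins to everyone. After flipping columns, we may assume that the protocol is deterministic and that every model is $\theta=\mathbf 1_S/\sqrt s$. Rescale $y$ to unit variance and put $a=1/((1+\sigma^2)s)$, so that $am=(2r+o(1))\ell$.

For $|U|\le s$, let $P_U$ be the law of one client's data when
$$y=\sqrt a\sum_{j\in U}x_j+\sqrt{1-a|U|}\,\xi .$$
Thus $P_S$ is the true law. If $O\subseteq U$, then $(y,X_O)$ has the same law under $P_O$ and $P_U$. Define
$$L_U=\frac{dP_U}{dP_\emptyset},\qquad w_U=\sqrt a\sum_{j\in U}x_j-a|U|\,y .$$
The vector $w_U$ is the part of the signal that $y$ does not explain. Under $P_U$ it is independent of $y$ and has law $N(0,a|U|(1-a|U|)I_m)$.

**Definition 1.** Given one client's data, two sets $U,U'$ are *$\eta$-aligned* if $|U\cap U'|\ge\eta s$ or $\langle w_U,w_{U'}\rangle\ge\eta m$.

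**Lemma 1 (One client).** *Let $k\in\{s-1,s\}$, and let $T\subseteq[d]$ have $|T|\ge d/2$. Let $U$ be a uniform $k$-subset of $T$ and let $Z\sim P_U$. Draw $U'$ independently from the posterior of $U$ given $Z$. For each $\eta\in(0,1)$ there is $c(\eta)>0$ such that $U,U'$ are $\eta$-aligned with probability at most $e^{-c(\eta)s\ell}$.*

The inputs that reach a node $v$ form a product set $\prod_iA_i(v)$. When all clients have law $P_U$, the node is visited with probability $P_U(v)=\prod_iP_U(A_i(v))$. The laws $P_U$ have the same null sets, so we delete nodes of probability zero.

**Definition 2.** A *cut* is a set of nodes that meets each root-to-leaf path exactly once. Let $p(v)=\mathbb E_SP_S(v)$. For $\Lambda>0$, the cut $\mathcal C_U(\Lambda)$ takes on each path the first node with $P_U(v)>e^\Lambda p(v)$, or the leaf if there is no such node.

A non-root node of $\mathcal C_U(\Lambda)$ satisfies $P_U(v)\le e^\Lambda p(\text{parent of }v)$. The values of $p$ at each depth sum to at most one. Hence, with an empty maximum read as zero,
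$$\sum_v\max_{U:\,v\in\mathcal C_U(\Lambda)}P_U(v)\le1+2Be^\Lambda. \tag{2}$$
From now on $t=\delta s\ell$ for a small constant $\delta>0$. Since $s\to\infty$, the bound (2) is at most $e^{3t}$ whenever $\Lambda\le2t$.

**Lemma 2 (One client and a stopped transcript).** *Let $U$ be as in Lemma 1, and let the clients be independent with law $P_U$. Let $\mathcal C_U$ be cuts with $\sum_v\max_{U:v\in\mathcal C_U}P_U(v)\le e^{3t}$, and let $V$ be the visited node of $\mathcal C_U$. Draw $U'$ independently from the posterior given $(Z_i,V)$. If $\delta\le c(\eta)/6$, then $U,U'$ are $\eta$-aligned for $Z_i$ with probability at most $3e^{-t}$.*

The next two lemmas concern a *reduced experiment*. Choose a uniform set $T$ of size $\lceil d/2\rceil$. Given $T$, choose independently a uniform $(s-1)$-subset $R\subset T$ and a uniform index $J\notin T$. Give the clients independent data with law $P_R$, and let $V$ be the visited node of $\mathcal C_R(2t)$.

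Put $\tau=1-a(s-1)$ and $\beta=a/\tau$. Note that $\tau$ is bounded away from zero. For a fixed client, define two densities relative to $N(0,I_m)$:
$$g_R\ \text{ is the density of }\ N\big(\sqrt a\,y-\tfrac{\sqrt a}{\tau}w_R,\ (1-\beta)I_m\big),\qquad g_0\ \text{ is the density of }\ N\big(\sqrt a\,y,\ (1-\beta)I_m\big).$$
The residual $y-\sqrt a\sum_{j\in R}x_j$ equals $\tau y-w_R$. Gaussian conditioning therefore gives
$$\frac{dP_{R\cup\{j\}}}{dP_R}=g_R(x_j),\qquad j\notin R. \tag{3}$$

**Lemma 3 (The residual stays hidden).** *In the reduced experiment, fix a client $i$ and let $\bar g(\cdot)=\mathbb E[g_R(\cdot)\mid T,Z_i,V]$. Let $x\sim N(0,I_m)$ be independent of everything else. For each $\epsilon>0$ and all sufficiently small $\delta$,*
$$\mathbb E\big(\bar g(x)-d^\epsilon g_0(x)\big)_+^2\le d^{-6}.$$

**Lemma 4 (One more coordinate leaves no trace).** *Suppose also that $r<r_{\rm fed}$. Let $\Delta(R,J)$ be the total variation distance between the laws of the visited node of $\mathcal C_R(2t)$ under $P_{R\cup\{J\}}^{\otimes N}$ and under $P_R^{\otimes N}$. For all sufficiently small $\delta$, we have $\mathbb E\Delta(R,J)\to0$.*

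**Lemma 5 (The stop is rare).** *Suppose also that $r<r_{\rm fed}$. In the true experiment, let $W$ be the visited node of $\mathcal C_S(t)$. For all sufficiently small $\delta$, we have $\mathbb P(W\ne\Pi)\to0$.*

**Remark 1.** The cuts depend on the unknown support and are used only in the analysis. The argument is not circular, because (2) holds by construction for every protocol.

**Theorem 1.** *Let Assumptions 1 and 2 hold. If $r<\min(r_{\rm loc},r_{\rm fed})$, then every $B$-bit protocol and all estimators satisfy*
$$\min_i\ \mathbb E\|\hat\theta_i-\theta_i\|^2\ge1-o(1),$$
*even if the signs are known. If $B=o(s\log d)$, the condition $r<r_{\rm loc}$ suffices.*

### 5.2 Upper Bound and the Threshold

**Theorem 2.** *Let Assumptions 1 and 2 hold, with unknown signs. In each of the following cases, $\max_i\mathbb E\|\hat\theta_i-\theta_i\|^2\to0$ uniformly over the signs.*

*(a) We have $r>r_{\rm fed}$ and $B\ge s\log^3d$, and the clients run Algorithm 1. In this case $\mathbb P(\hat S=S)\to1$ as well.*

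*(b) We have $r>r_{\rm loc}$, and each client runs the exhaustive search of Appendix B without communicating.*

**Corollary 1.** *Let Assumption 1 hold with fixed $\sigma>0$. Suppose that $s,N\to\infty$ and $s\log^3d\le B\le d^{1-c}$ for a constant $c>0$. Let $m^\star=\min(m_{\rm loc},m_{\rm fed})$ and fix $\epsilon\in(0,1)$.*

- *If $m\le(1-\epsilon)m^\star$, every client has risk at least $1-o(1)$ under every $B$-bit protocol.*
- *If $m\ge(1+\epsilon)m^\star$, some $B$-bit protocol gives every client risk $o(1)$.*

**Remark 2 (Uploading sparse models).** Suppose that each client's share of the budget is $s\,d^{o(1)}$ bits, as when it uploads a sparse model in $d^{o(1)}$ rounds. Within the range of Corollary 1,
$$m_{\rm fed}\sim2(1+\sigma^2)s\big(\sqrt{\log(d/s)}-\sqrt{\log N}\big)^2 .$$
Since $(1+\sigma^2)\log(1+\sigma^{-2})>1$, a first-order gain over $m_{\rm loc}$ requires polynomially many clients.

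**Remark 3 (When both savings are available).** Take $s=\sqrt d$, $\sigma=1$ and $B=s\log^3d$. A lone client needs about $1.44\,s\log d$ samples, and a federation of $d^{o(1)}$ clients needs the same. With $N\ge s$, the threshold falls to about $0.34\,s\log d$.

On the other hand, $r_{\rm fed}\ge(1-\sqrt b)^2$ for every $N$. So if $\log(1+\sigma^{-2})\ge(1-\sqrt b)^{-2}$, a budget of $d^b$ bits leaves the threshold at $m_{\rm loc}$. These comparisons allow a lone client unlimited computation.

## 6 Conclusions

For Gaussian linear models with a shared support, equal magnitudes and fixed positive noise, Corollary 1 gives the exact first-order sample size as a function of the numbers of clients and bits. One round of voting or no communication at all is optimal. The threshold is the same for identical models and for models with arbitrary unknown signs.

The results do not cover unequal magnitudes, correlated designs or nonlinear networks. They also leave open the best polynomial-time protocol when $m_{\rm loc}<m_{\rm fed}$.

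## Appendix

We use one Gaussian integral repeatedly. Let $\phi_{\mu,\gamma}$ be the density of $N(\mu,(1-\gamma)I_m)$ relative to $N(0,I_m)$. Let $x\sim N(0,I_m)$ and $\mu\sim N(0,\gamma'I_m)$ be independent. Completing the square gives, for $\lambda>0$,
$$\mathbb E\,\phi_{\mu,\gamma}(x)^{1+\lambda}=\Big[(1-\gamma)^\lambda\big(1+\lambda\gamma-\lambda(1+\lambda)\gamma'\big)\Big]^{-m/2} \tag{4}$$
whenever the bracket is positive.

We also write $\mathcal I_u=-\frac m2\log(1-au)$. By convexity and Assumption 2,
$$\mathcal I_u\le\frac us\,\mathcal I_s\quad(0\le u\le s),\qquad \mathcal I_s=\Big((1-\kappa)\frac r{r_{\rm loc}}+o(1)\Big)s\ell . \tag{5}$$

### A. Proof of Theorem 1

Fix $\eta\in(0,1)$, and take $\delta$ small enough for Lemmas 2 and 5. Apply Lemma 2 with $T=[d]$, $k=s$ and the cuts $\mathcal C_S(t)$. If $S'$ is a posterior sample given $(Z_i,W)$, then
$$\mathbb E\big\|\mathbb E[\theta\mid Z_i,W]\big\|^2=\frac{\mathbb E|S\cap S'|}{s}\le\eta+3e^{-t}.$$
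Since $\|\theta\|=1$, every function of $(Z_i,W)$ has risk at least $1-\eta-3e^{-t}$.

We may assume $\|\hat\theta_i\|\le1$, because projection onto the unit ball does not increase the error. Consider the function of $(Z_i,W)$ that equals $\hat\theta_i(Z_i,W)$ when $W$ is a leaf and zero otherwise. Its risk differs from that of $\hat\theta_i$ by at most $4\mathbb P(W\ne\Pi)$, which tends to zero by Lemma 5. Since $\eta$ is arbitrary, the first claim follows.

If $B=o(s\ell)$, there are at most $2^B\le e^{3t}$ leaves. Lemma 2 then applies directly to the cut consisting of all leaves, and Lemma 5 is not needed. ∎

### B. Proof of Theorem 2 and Corollary 1

**Part (a).** Since $r>r_{\rm fed}$, we can choose $\rho$ with
$$1-b+\nu<\rho<(\sqrt r+\sqrt\nu)^2 .$$
Off the support a score is standard normal, so a client votes for such an index with probability $p_0\le d^{-\rho}$.

On the support, with $y$ rescaled as in Section 5.1, the score given $y$ has law $N(\pm\sqrt a\|y\|,1-a)$. Also $a\|y\|^2=(2r+o(1))\ell$ outside an event whose probability is smaller than every fixed power of $1/d$. The probability $p_1$ of a vote does not depend on the sign, and it satisfies
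$$p_1\ge d^{-(\sqrt\rho-\sqrt r)_+^2-o(1)}.$$
If $\rho<r$, we also have $1-p_1\le d^{-(\sqrt r-\sqrt\rho)^2+o(1)}$.

Let $K\ge2/(1-b)$ be a large constant, and choose $N_1$ as follows.

- If $\nu>0$, take $N_1=\lceil16\ell/p_1\rceil$. This is at most $d^{\nu-c}$ for some $c>0$. By the Chernoff bound, a true index receives fewer than $K$ votes with probability at most $d^{-2}$.
- If $\nu=0$, then $\rho<r$, and we take $N_1=2K$. The same probability is at most $4^K(1-p_1)^K\le d^{-2}$ when $K$ is large enough.

In both cases $N_1\le N$ and $N_1=o(B)$. Moreover $N_1p_0\le d^{-(1-b)}$, so a false index receives $K$ votes with probability at most $(N_1p_0)^K\le d^{-2}$.

The expected number of votes is at most $N_1(dp_0+sp_1)\le d^{b-c'}+O(s\ell)$ for some $c'>0$. Each vote costs $O(\ell)$ bits, and each client needs one more bit to end its list. The expected upload is therefore $o(B)$, and the budget is exhausted with probability $o(1)$.

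Hence $\mathbb P(\hat S=S)\to1$. Least squares on $S$ has risk $\sigma^2s/(m-s-1)=o(1)$. The event $\hat S\ne S$ adds at most $4\mathbb P(\hat S\ne S)$.

**Part (b).** Set aside $m_2=\lceil m/\sqrt\ell\rceil$ samples, which does not change (5). On the remaining samples, define $L_U$ for a signed set $U$ by multiplying its columns by their signs. Fix $\eta\in(0,1)$ and $\alpha$ with $1-\kappa<\alpha<(1-\kappa)r/r_{\rm loc}$. Say that a signed $s$-set $U$ *passes* if
$$L_U/L_O\ge d^{\alpha(s-|O|)}\quad\text{for all }O\subset U\text{ with }|O|\le(1-\eta)s .$$

For the true signed set, $\log(L_U/L_O)$ is a sum of independent terms, one per sample, with bounded sub-exponential norm. Its mean is $\mathcal I_s-\mathcal I_{|O|}\ge(1-|O|/s)\mathcal I_s$. By Bernstein's inequality and a union bound, the true set fails with probability at most $2^se^{-cs\ell}=o(1)$.

Now let $U$ have $k\ge\eta s$ indices outside $S$, and let $O$ be its part inside $S$. The columns in $U\setminus O$ are independent of $(y,X_S)$, so $\mathbb E[L_U/L_O]=1$. There are at most $4^s\binom dk$ such signed sets. By Markov's inequality, the probability that any of them passes is at most
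$$4^s\sum_{k\ge\eta s}\Big(\frac{e\,d^{1-\alpha}}{\eta s}\Big)^k=o(1).$$

The client picks any passing set, fits least squares on it with the reserved samples, and projects onto the unit ball. If no set passes, it outputs zero. Its risk is at most
$$\eta+\frac{(1+\sigma^2)s}{m_2-s-1}+o(1)=\eta+o(1).$$
Letting $\eta\to0$ slowly proves (b).

**Corollary 1.** Extra samples can be discarded, so it suffices to treat $m\sim(1\pm\epsilon)m^\star$. Every subsequence then has a further subsequence on which Assumption 2 holds with $r=(1\pm\epsilon)\min(r_{\rm loc},r_{\rm fed})$. Apply Theorems 1 and 2 on it. ∎

### C. Proof of Lemma 1

By (5), there are $\lambda\in(0,1)$ and $\alpha<1-\kappa$ such that $(1+\lambda)\mathcal I_u\le\alpha u\ell$ for all $u\le s$.

For a set $O$ of size $u\ge1$, we have $L_O=\phi_{\sqrt{au}\,y,\,au}\big(u^{-1/2}\sum_{j\in O}x_j\big)$. Use (4) and the inequality $1-\lambda^2au\ge(1-au)^{\lambda^2}$. For $O\subseteq U$ this gives
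$$\mathbb E_{P_U}L_O^\lambda=(1-au)^{-\lambda m/2}(1-\lambda^2au)^{-m/2}\le e^{\lambda\alpha u\ell}.$$

Let $\bar L$ be the prior average of $L_U$, and let $z>0$. By Markov's inequality, outside an event of probability $2^se^{-\lambda z}+e^{-z}$ we have
$$\bar L\ge e^{-z},\qquad L_O\le e^zd^{\alpha|O|}\quad\text{for all }O\subseteq U .$$

The triple $(U,U',Z)$ has density $L_UL_{U'}/\bar L$ relative to two independent uniform sets and $P_\emptyset$. Put $O=U\cap U'$ and $u=|O|$. Outside the exceptional event, this density is at most
$$e^{2z}d^{\alpha u}\cdot\frac{L_UL_{U'}}{L_O}.$$

The last fraction is the density of a Gaussian law. Under this law, $(y,X_O)$ is drawn from $P_O$. Then $X_{U\setminus O}$ and $X_{U'\setminus O}$ are drawn independently from their conditional laws under $P_U$ and $P_{U'}$. Comparing covariances gives
$$\mathbb E[w_U\mid y,X_O]=\mathbb E[w_{U'}\mid y,X_O]=\frac{1-ak}{1-au}\,w_O .$$
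So the $m$ rows of $(w_U,w_{U'})$ are independent centered Gaussian pairs, with variances at most $1$ and covariance at most $au\le u/s$. If $u<\eta s/2$, Bernstein's inequality shows that the sets are aligned with probability at most $e^{-c_1\eta^2m}$ under this law.

Two independent uniform sets overlap in $u$ places with probability at most $\binom ku(k/|T|)^u\le4^s(s/d)^u$. Also $s\,d^{\alpha-1}\le d^{-c_0}\le1/2$ for some $c_0>0$. Summing over $u$, the probability of alignment is at most
$$2^se^{-\lambda z}+e^{-z}+2\cdot4^se^{2z}\big(d^{-c_0\eta s/2}+e^{-c_1\eta^2m}\big).$$
Take $z$ to be a small constant multiple of $s\ell$. Since $m$ has order $s\ell$ and $4^s=e^{o(s\ell)}$, the claim follows. ∎

### D. Proof of Lemma 2

Let $f(v)=\max_{U:v\in\mathcal C_U}P_U(v)$, and let $\bar P$ be the marginal law of $Z_i$. The product structure of a node gives
$$\mathbb P(V=v\mid U,Z_i)=\mathbf 1\{v\in\mathcal C_U,\ Z_i\in A_i(v)\}\,\frac{P_U(v)}{P_U(A_i(v))}.$$
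By Bayes' rule, at the realized values,
$$\frac{\mathbb P(U\mid Z_i,V)}{\mathbb P(U\mid Z_i)}=\frac{\mathbb P(V\mid U,Z_i)}{\mathbb P(V\mid Z_i)}\le\frac{\bar P(A_i(V))}{P_U(A_i(V))}\cdot\frac{f(V)}{\bar P(A_i(V))\,\mathbb P(V\mid Z_i)} .$$

The first factor on the right has mean one. Indeed, its mean given $U$ is the total probability of the cut $\mathcal C_U$ when client $i$ is given independent data from $\bar P$. The second factor has mean at most $\sum_vf(v)\le e^{3t}$, because $\mathbb P(V=v\mid Z_i)>0$ implies $Z_i\in A_i(v)$.

By Markov's inequality, the left side is at most $e^{5t}$ except with probability $2e^{-t}$. The same holds with $U'$ in place of $U$, since $(U',Z_i,V)$ and $(U,Z_i,V)$ have the same law.

Off this exceptional event, we may replace the law of $U'$ by the posterior given $Z_i$ alone, at the cost of a factor $e^{5t}$. Lemma 1 then bounds the probability of alignment by
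$$2e^{-t}+e^{5t}e^{-c(\eta)s\ell}\le3e^{-t}. \qquad ∎$$

### E. Proof of Lemma 3

The mean in the definition of $g_R$ has law $N(0,\beta I_m)$. Jensen's inequality and (4) give
$$\mathbb E\,\bar g(x)^3\le\mathbb E\,g_R(x)^3=\big[(1-\beta)^2(1-4\beta)\big]^{-m/2}\le d^{C_0},$$
where $C_0$ depends only on $r$ and $\sigma$.

Let $G=\bar g/g_0$ and fix an integer $K\ge2$. Draw $R_1,\dots,R_K$ independently from the posterior given $(T,Z_i,V)$. The Gaussian laws behind $g_R$ and $g_0$ have the same covariance, so integrating over $x$ gives
$$\mathbb E\big[g_0(x)G(x)^K\big]=\mathbb E\exp\Big(C_1a\sum_{k<l}\langle w_{R_k},w_{R_l}\rangle\Big),\qquad C_1=\frac1{\tau^2(1-\beta)}=O(1).$$

Choose a constant $\eta>0$ so small that $C_1K^2\eta\,am\le\ell$, and let $\delta\le c(\eta)/6$. If no pair is $\eta$-aligned, the exponential is at most $d$. Each pair has the law of the true set and one posterior sample. By (2) and Lemma 2, applied given $T$, some pair is aligned with probability at most $3K^2d^{-\delta s}$.

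We have $2\sum_{k<l}\langle w_{R_k},w_{R_l}\rangle\le K\sum_k\|w_{R_k}\|^2$. By Hölder's inequality, the second moment of the exponential is therefore at most
$$\mathbb E\exp\big(C_1aK^2\|w_R\|^2\big)\le(1-2C_1aK^2)^{-m/2}=d^{O(1)} .$$
Since $s\to\infty$, the Cauchy–Schwarz inequality gives $\mathbb E[g_0G^K]\le2d$.

It follows that $\mathbb E[\bar g\,\mathbf 1\{G>d^\epsilon\}]\le2d^{1-\epsilon(K-1)}$. Another use of Cauchy–Schwarz yields
$$\mathbb E(\bar g-d^\epsilon g_0)_+^2\le\mathbb E\big[\bar g^2\,\mathbf 1\{G>d^\epsilon\}\big]\le\big(2d^{C_0+1-\epsilon(K-1)}\big)^{1/2}.$$
This is at most $d^{-6}$ if $K$ was chosen large enough in terms of $C_0$ and $\epsilon$. ∎

### F. Proof of Lemma 4

**Step 1: Reduction to one client.** Along each path, rename the clients in the order in which they first speak. This changes none of the numbers $P_U(v)$, so we may assume that there are $N'$ clients.

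We use the following inequality [13, Lemma 2], [16]. Take any protocol with independent inputs and any two input laws $\mu_0,\mu_1$. Let $\Pi_{\mathbf 0}$ and $\Pi_{\mathbf 1}$ be the transcript laws when all clients have $\mu_0$ and when all have $\mu_1$. Let $\Pi_{e_i}$ be the law when only client $i$ has $\mu_1$. Then, for an absolute constant $C$,
$$\mathsf h^2(\Pi_{\mathbf 1},\Pi_{\mathbf 0})\le C\sum_i\mathsf h^2(\Pi_{e_i},\Pi_{\mathbf 0}).$$

For each $(R,J)$, apply this to the tree pruned at $\mathcal C_R(2t)$, with $\mu_0=P_R$ and $\mu_1=P_{R\cup\{J\}}$. Write $\mathsf h_i^2$ for the $i$-th term of the sum. Total variation is at most $\mathsf h$, so it suffices to prove $\sum_i\mathbb E\mathsf h_i^2\to0$.

**Step 2: A weight that does not involve $R$.** Fix $i$, and let $F=(T,J,y_i,X_{i,T})$. Given $(R,F)$, the columns of $X_i$ outside $T$ are independent standard Gaussian vectors. Therefore
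$$q_v(x)=\frac{\mathbb P(Z_i\in A_i(v)\mid F,\ x_{iJ}=x)}{\mathbb P(Z_i\in A_i(v)\mid F)}$$
is unchanged if we also condition on $R$. Given $(R,F)$, it is the likelihood ratio of the node $v$ between two runs, one with $x_{iJ}$ set to $x$ and one with $x_{iJ}$ left random. Nodes with zero denominator have zero numerator for almost every $x$, and we ignore them.

Let $x\sim N(0,I_m)$ be independent of the experiment, and put
$$\chi=\mathbb E\big[(\sqrt{q_V(x)}-1)^2\mid R,F,x\big]\le2 .$$
This is the squared Hellinger distance between the two runs. By (3), changing client $i$ to $P_{R\cup\{J\}}$ preserves the law of $(y_i,X_{i,T})$ and draws $x_{iJ}$ with density $g_R$. Joint convexity of $\mathsf h^2$ gives
$$\mathbb E\mathsf h_i^2\le\mathbb E[g_R(x)\chi]. \tag{6}$$

Given $(R,F,x)$, the values $q_v(x)$ along the visited path form a nonnegative martingale with mean one. For an internal node $v$ with next node $v'$, define
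$$D_v=2\,\mathbb E\big[\sqrt{q_v(x)}-\sqrt{q_{v'}(x)}\ \big|\ R,F,x,\ v\text{ is visited}\big].$$
By concavity, $0\le D_v\le2\sqrt{q_v(x)}$.

The quantity $D_v$ does not depend on $R$. If another client speaks at $v$, then $q_{v'}=q_v$ and $D_v=0$. If client $i$ speaks, the transition probability is $\mathbb P(Z_i\in A_i(v')\mid F)/\mathbb P(Z_i\in A_i(v)\mid F)$.

Let $\Gamma$ be the sum of $D_v$ over the strict ancestors of $V$. It is a nonnegative function of $(F,V,x)$ alone. Given $R$, the cut is a bounded stopping rule. Telescoping and optional stopping give
$$\mathbb E[\Gamma\mid R,F,x]=2\,\mathbb E\big[1-\sqrt{q_V(x)}\mid R,F,x\big]=\chi,\qquad(\mathbb E\Gamma^2)^{1/2}\le2B. \tag{7}$$
The second bound holds because $\Gamma$ has at most $B$ terms, each with second moment at most $4$.

**Step 3: Replacing $g_R$ by $g_0$.** The weight $\Gamma$ is determined by $(T,J,Z_i,V,x)$, and $(J,x)$ is independent of $(R,Z_i,V)$ given $T$. By (6), (7), Lemma 3 and Cauchy–Schwarz,
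$$\mathbb E\mathsf h_i^2\le\mathbb E[g_R(x)\Gamma]=\mathbb E[\bar g(x)\Gamma]\le d^\epsilon\,\mathbb E[g_0(x)\Gamma]+2Bd^{-3}.$$
Since $g_0(x)$ is a function of $(F,x)$, for every $M>0$ we have
$$\mathbb E[g_0(x)\Gamma]=\mathbb E[g_0(x)\chi]\le M\,\mathbb E\chi+2\psi,\qquad\psi:=\mathbb E(g_0(x)-M)_+ .$$

**Step 4: Summing over clients.** Squared Hellinger distance is at most Kullback–Leibler divergence, so $\mathbb E\chi\le I(x_{iJ};V\mid R,F)$. The columns outside $T$ are conditionally independent, and $J$ is uniform among them. Hence
$$\mathbb E\chi\le\frac{I(Z_i;V\mid R,T)}{\lfloor d/2\rfloor}.$$
The clients are independent given $(R,T)$, so $\sum_iI(Z_i;V\mid R,T)\le H(V\mid R)\le B\log2$. Using $N'\le B\le d$, we obtain
$$\sum_i\mathbb E\mathsf h_i^2\le2d^\epsilon\Big(\frac{MB}d+N'\psi\Big)+\frac2d . \tag{8}$$

The condition $r<r_{\rm fed}$ is equivalent to $2\sqrt{r\nu}<1-b-r$. Choose $z$ strictly between these two numbers, and put $M=d^{r+z}$ and $\lambda=z/(2r)$. Formula (4) with $\gamma=\beta$ and $\gamma'=a$ gives $\mathbb Eg_0^{1+\lambda}=d^{\lambda(1+\lambda)r+o(1)}$. Therefore
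$$\frac{MB}d=d^{\,r+z+b-1+o(1)},\qquad N'\psi\le N'M^{-\lambda}\,\mathbb Eg_0^{1+\lambda}=d^{\,\nu-z^2/(4r)+o(1)} .$$
Both exponents are negative, and neither depends on $\epsilon$ or $\delta$. Choose $\epsilon$ small enough that (8) tends to zero, and then choose $\delta$ as in Lemma 3. ∎

### G. Proof of Lemma 5

**Step 1: Exchanging several coordinates.** Fix an integer $n\ge2$. Draw distinct indices $J_1,\dots,J_s,J'_1,\dots,J'_n$ uniformly, and set
$$S_0=S=\{J_1,\dots,J_s\},\qquad R_l=S_{l-1}\setminus\{J_l\},\qquad S_l=R_l\cup\{J'_l\}\quad(1\le l\le n).$$
Each of the pairs $(R_l,J_l)$ and $(R_l,J'_l)$ has the law of $(R,J)$ in Lemma 4.

Let $\mathcal C^*$ be the cut that takes on each path the first node in $\bigcup_l\mathcal C_{R_l}(2t)$. Given the indices, its visited node is a function of the visited node of any one $\mathcal C_{R_l}(2t)$. By the triangle inequality, the laws of this node under $P_S^{\otimes N}$ and $P_{S_n}^{\otimes N}$ are at expected total variation distance at most $2n\,\mathbb E\Delta=o(1)$.

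Suppose that the visited node $v$ of $\mathcal C^*$ is a strict ancestor of $W$. Then $v$ is not a leaf, and for some $l$ we have $v\in\mathcal C_{R_l}(2t)$ and
$$P_{R_l}(v)>e^{2t}p(v)\ge e^tP_S(v).$$
Summing over these cuts shows that this event has probability at most $ne^{-t}$ in the true run.

We can therefore couple the true run with a transcript $\Pi'$ so that $W$ is a prefix of $\Pi'$ with probability $1-o(1)$. Given all the indices, $\Pi'$ has the law of the transcript under $P_{S_n}^{\otimes N}$.

**Step 2: Entropy.** Put $\mathbf J=(J_1,\dots,J_n)$ and $Y=(J_{n+1},\dots,J_s,J'_1,\dots,J'_n,\Pi')$. Given $Y$, the tuple $\mathbf J$ is uniform among ordered $n$-tuples of distinct indices outside $S_n$. Thus $H(\mathbf J\mid Y)=(n-o(1))\ell$.

Let $E$ be the depth of $W$ if $W$ is a prefix of $\Pi'$, and a failure symbol otherwise. Except on failure, $(Y,E)$ determines $W$. Hence
$$I(\mathbf J;W\mid Y)\le\log(B+2)+o(1)\cdot n\ell\le(1+o(1))\ell .$$
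It follows that
$$H(\mathbf J\mid J_{n+1},\dots,J_s,W)\ge H(\mathbf J\mid Y,W)\ge(n-1-o(1))\ell .$$

The law of $(J_1,\dots,J_s,W)$ is invariant under permutations of the $s$ indices. So the same bound holds for every block of $n$ indices. The chain rule over $\lfloor s/n\rfloor$ disjoint blocks gives
$$I(S;W)\le s\ell-\lfloor s/n\rfloor(n-1-o(1))\ell\le\big(1/n+o(1)\big)s\ell .$$
Since $n$ is arbitrary, $I(S;W)=o(s\ell)$.

**Step 3: Conclusion.** Let $\Theta=P_S(W)/p(W)$. We have $\mathbb P(W=v\mid S)=P_S(v)$ for $v\in\mathcal C_S(t)$, and $\mathbb P(W=v)\le p(v)$. Therefore $I(S;W)\ge\mathbb E\log\Theta$.

Also $\mathbb E[1/\Theta]=1$, because $p$ sums to one on every cut. If $W\ne\Pi$, then $\Theta>e^t$. The pointwise inequality $\log\Theta\ge t\,\mathbf 1\{\Theta>e^t\}-1/\Theta$ now gives
$$\mathbb P(W\ne\Pi)\le\frac{I(S;W)+1}{\delta s\ell}\to0. \qquad ∎$$
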